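# ONE IDENTITY FOR OBJECTIVE-AWARE TRUST-REGION STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Beyond the Trust Radius* (Anonymous, 2027) identifies the largest step that satisfies both a lower-Taylor certificate and a quadratic movement bound. We prove it at full strength with one product identity, which turns the quadratic Taylor condition into a linear one. The proof needs no root selection, rationalization, or separate treatment of zero curvature. The original proof is already short and the algebra is classical, so the saving is modest. The slope of the linear condition also gives brief proofs of the source's two exact-gradient convergence theorems and removes a curvature-ratio hypothesis from the convex one.

## 1 INTRODUCTION

Chentsov–Polyak Safe Policy Optimization (CP-SPO) limits a natural-gradient step in two ways. The displacement must fit a trust radius, and a concave quadratic model of the loss must stay above a known lower bound. Theorem 1 of Anonymous (2027), hereafter *the source*, gives the largest such step in closed form.

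The source obtains that form by solving a quadratic equation. This divides by the curvature coefficient, which may vanish. The division is then undone by rationalization, and the excluded case is recovered by continuity. We avoid the division by working with the *denominator* of the stated step, which is always positive.

Section 3 contains the whole proof and compares it with the original. Section 4 applies the same denominator to convergence and is not needed for the main theorem.

## 2 Setup and related work

**Objective and direction.** Let $L$ be a differentiable loss, $L_{\mathrm{lb}}$ a lower bound, $\beta\ge0$ a smoothness constant, and $M\succ0$ a preconditioner. At the current parameter $\theta$, write

$$
g=\nabla L(\theta),\qquad d=g^\top Mg,\qquad b=\tfrac12\beta\|Mg\|_2^2,\qquad \Delta=L(\theta)-L_{\mathrm{lb}}.
$$

The update is $\theta^+=\theta-\eta Mg$, and it is zero by convention when $g=0$. In the source's notation, $d=d_M$ and $b=\beta q_M/2$. CP-SPO takes $M=F^{-1}$, where $F$ is the Fisher matrix.

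**Step-size rules.** The step $\sqrt{2\delta/d}$ comes from trust-region policy optimization (Schulman et al., 2015), and $\Delta/d$ is the preconditioned form of the rule of Polyak (1987). Breiman & Cutler (1993) use quadratic envelopes from second-derivative bounds in global optimization. Richtárik et al. (2024) correct the Polyak step with a convex quadratic lower model. The theorem below is due to the source, whose proof is the only earlier one known to us.

**Quadratic equations.** Placing the radical in the denominator is a standard device (Muller, 1956). Up to sign, our quantity $r$ is the auxiliary variable in the numerically stable quadratic formula (Press et al., 2007, §5.6). Certifying roots through a factorization and a difference of squares is the approach of Savage (1989) and Loh (2019). We apply these ideas without making the polynomial monic.

## 3 A linear form of the objective certificate

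**Theorem 1** (Largest admissible step; Theorem 1 of the source)**.** *Let $g\ne0$, $\Delta\ge0$, and $\delta\ge0$. The largest $\eta\ge0$ satisfying*

$$
L(\theta)-d\eta-b\eta^2\ge L_{\mathrm{lb}},\qquad \tfrac12\eta^2d\le\delta \tag{1}
$$

*is $\min\{\eta^{\mathrm{smPol}},\eta^{\mathrm{TR}}\}$, where*

$$
\eta^{\mathrm{smPol}}=\frac{2\Delta}{d+\sqrt{d^2+4b\Delta}},\qquad \eta^{\mathrm{TR}}=\sqrt{\frac{2\delta}{d}}.
$$

*Proof.* Put $r=\frac12\big(d+\sqrt{d^2+4b\Delta}\big)\ge d>0$. A difference of squares gives $r(r-d)=b\Delta$, so

$$
r\,(\Delta-d\eta-b\eta^2)=(\Delta-r\eta)(r+b\eta). \tag{2}
$$

For $\eta\ge0$, both $r$ and $r+b\eta$ are positive. Hence (1) says exactly that $\eta\le\Delta/r=\eta^{\mathrm{smPol}}$ and $\eta\le\eta^{\mathrm{TR}}$. □

**Checking the identity.** Both sides of (2) have constant term $r\Delta$ and quadratic coefficient $-rb$. Their linear coefficients are $-rd$ and $b\Delta-r^2$, which agree because $r(r-d)=b\Delta$.

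**Strength of the statement.** The proof applies unchanged when any of $b$, $\Delta$, or $\delta$ is zero. In particular, $b=0$ gives $r=d$, which is the source's clause $\eta^{\mathrm{smPol}}=\Delta/d$. The source states the theorem under a local regularity assumption, of which we use only $\beta\ge0$ and $\Delta\ge0$.

**What the denominator means.** Dividing $r(r-d)=b\Delta$ by $r$ gives

$$
r=d+b\,\eta^{\mathrm{smPol}}. \tag{3}
$$

Thus $r$ is the average rate at which the lower model falls on its way to $L_{\mathrm{lb}}$. Identity (2) says that the parabola $\Delta-d\eta-b\eta^2$ and its secant $\Delta-r\eta$ have the same sign for all $\eta\ge0$. The smooth Polyak step is the ordinary Polyak step with this average rate in place of the initial rate $d$.

**What the proof removes.** The three-sentence proof in the source's main text states the endpoint of the first constraint without deriving it. The derivation is in its Appendix A.6, Step 1. Table 1 compares the two complete arguments. We do not count that appendix's Taylor motivation or its material on Fisher geometry, since neither proof needs them.

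| Task | Source | Proof above |
|---|---|---|
| Find the endpoint | Quadratic formula and choice of root, for $b>0$ | Factor $\Delta-r\eta$ in (2) |
| Show that exactly the steps up to it pass | Sign pattern of a quadratic | The other factor is positive |
| Reach the stated expression | Rationalize the numerator | Not needed |
| Cover $b=0$ | Separate case, by continuity | Not needed |

Table 1: Steps needed to verify the objective endpoint. The movement bound is immediate in both proofs.

## 4 Convergence from the same denominator

**Assumption 1** (Exact target)**.** *The loss $L:\mathbb R^n\to\mathbb R$ has a $\beta$-Lipschitz gradient and attains its minimum $L^\star=L_{\mathrm{lb}}$. The iterates use the step of Theorem 1 with exact gradients and $M=F_t^{-1}$, where $F_t\succeq\mu_FI$ and $\mu_F>0$. The method stops if $\Delta_t=0$.*

We may take $\beta>0$, since otherwise $L$ is constant. Write $L_F=\beta/\mu_F$ and $p=\eta^{\mathrm{smPol}}=\Delta/r$. We omit the index $t$ within a single step. In both theorems below, the hypotheses ensure that $g\ne0$ while $\Delta>0$.

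The standard descent lemma, $L(\theta+u)\le L(\theta)+g^\top u+\frac\beta2\|u\|_2^2$ (Nesterov, 2004, Lemma 1.2.3), gives for every $\eta$

$$
0\le L(\theta-\eta F^{-1}g)-L^\star\le\Delta-d\eta+b\eta^2. \tag{4}
$$

It follows that

$$
b\le\tfrac12L_Fd,\qquad d\le2L_F\Delta. \tag{5}
$$

The first bound uses $F^{-2}\preceq F^{-1}/\mu_F$. The second follows from the first by taking $\eta=1/L_F$ in (4).

### 4.1 Geometric convergence under the Polyak–Łojasiewicz inequality

**Theorem 2** (Phase bounds and global rate; Theorem 9 of the source)**.** *Under Assumption 1, fix $\delta,\mu>0$ and $0<\bar\chi<4$. Suppose that $d_t\ge2\mu\Delta_t$ and $\chi_t:=2b_t\Delta_t/d_t^2\le\bar\chi$ until termination. Set $c=2/(1+\sqrt{1+2\bar\chi})$ and $h=2-1/c\in(0,1)$. Then:*

1. *The Polyak branch binds if $\Delta_t\le4\mu\delta$.*
2. *The trust-region branch binds if $\Delta_t\ge4L_F\delta/c^2$.*
3. *A Polyak step gives $\Delta_{t+1}\le2(1-c)\Delta_t$, with $2(1-c)<1$.*
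4. *A trust-region step gives $\Delta_{t+1}\le\Delta_t-2\sqrt{\mu\delta\Delta_t}+L_F\delta$.*
5. *If $\Delta_0>0$, then $\Delta_t\le\big(1-h\min\{c,2\sqrt{\mu\delta/\Delta_0}\}\big)^t\Delta_0$.*

*Proof.* The hypothesis $\chi\le\bar\chi$ says that $r\le d/c$. Together with $r\ge d$ and $2\mu\Delta\le d\le2L_F\Delta$, this gives

$$
c\Delta\le pd\le\Delta,\qquad 2\sqrt{\mu\delta\Delta}\le\eta^{\mathrm{TR}}d\le2\sqrt{L_F\delta\Delta}. \tag{6}
$$

Comparing the two ranges proves 1 and 2. Claim 4 follows from (4), (6), and $b(\eta^{\mathrm{TR}})^2=2b\delta/d\le L_F\delta$.

On either branch, (3) gives $b\eta\le bp=r-d\le(1-h)d$. Hence (4) becomes

$$
\Delta_{t+1}\le\Delta_t-h\,\eta_td_t.
$$

Claim 3 follows from $pd\ge c\Delta$ and $1-hc=2(1-c)$. The same inequality shows that $\Delta_t\le\Delta_0$, so (6) yields $\eta_td_t\ge\min\{c,2\sqrt{\mu\delta/\Delta_0}\}\Delta_t$. This proves 5. □

The strategy is the source's, and goes back to the usual descent argument under this inequality (Karimi et al., 2016). Here one estimate gives both the local and the global contraction.

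### 4.2 The convex rate without a curvature-ratio hypothesis

**Theorem 3** (Variable-metric rate; strengthens Theorem 6 of the source)**.** *Under Assumption 1, let $L$ be convex with minimizer $\theta^\star$, and let $T>t_0$. For $t_0\le t<T$, suppose that $\Delta_t>0$, the Polyak branch binds, and $F_{t+1}\preceq(1+\nu_t)F_t$ with $\nu_t\ge0$. Set $\Phi_t=\frac12\|\theta_t-\theta^\star\|_{F_t}^2$ and $\Gamma_t=\prod_{s=t_0}^{t-1}(1+\nu_s)$. Then*

$$
\min_{t_0\le t<T}\Delta_t\le\frac{L_F\,\Gamma_T\,\Phi_{t_0}}{(3\sqrt2-4)(T-t_0)}. \tag{7}
$$

*Proof.* By (5), $d\le2L_F\Delta$ and $b\le L_F^2\Delta$. Therefore $r\le(1+\sqrt2)L_F\Delta$, and

$$
p_0:=(\sqrt2-1)/L_F\le p\le\Delta/d.
$$

The function $x\mapsto x\Delta-\frac12x^2d$ increases on $[0,\Delta/d]$, so

$$
p\Delta-\tfrac12p^2d\ \ge\ p_0\Delta-p_0^2L_F\Delta=(3\sqrt2-4)\Delta/L_F.
$$

Convexity gives $g^\top(\theta-\theta^\star)\ge\Delta$. Expanding the square, we obtain

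$$
\frac{\Phi_{t+1}}{1+\nu_t}\le\tfrac12\|\theta_{t+1}-\theta^\star\|_{F_t}^2\le\Phi_t-p\Delta_t+\tfrac12p^2d_t\le\Phi_t-\frac{3\sqrt2-4}{L_F}\Delta_t.
$$

Divide by $\Gamma_t$ and sum over $t_0\le t<T$. The terms $\Phi_t/\Gamma_t$ telescope, and $\Gamma_t\le\Gamma_T$ gives (7). □

**Comparison of constants.** The distance argument is the classical one for Polyak steps (Polyak, 1987; Hazan & Kakade, 2019), and the normalization by $\Gamma_t$ is the source's. The source also assumes $\chi_t\le\bar\chi$ for some $\bar\chi$, and has $c/2-c^2/4$ in place of $3\sqrt2-4$, where again $c=2/(1+\sqrt{1+2\bar\chi})$. Taking $\eta=d/(2b)$ in (4) shows that $\chi_t\ge\frac12$. Thus $c\le2(\sqrt2-1)$ and $c/2-c^2/4\le3\sqrt2-4$, so (7) implies the source's bound for every valid $\bar\chi$.

**Limitations.** The simplification of Theorem 1 removes calculations and a case distinction from an elementary proof. It introduces no new algebraic principle. We claim no simplification of the source's separate cost-feasibility theorem, where the directional slope can have either sign and $r$ can vanish. Section 4 requires exact gradients and the exact optimal value, so it does not cover the source's reinforcement-learning implementation.

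## 5 Conclusion

For nonnegative steps, the lower-Taylor certificate is equivalent to the linear inequality $r\eta\le\Delta$. One identity proves this equivalence, and with it the CP-SPO step formula in all cases. The two convergence theorems then follow from standard arguments and an upper bound on $r$.

## REFERENCES

Anonymous. Beyond the trust radius: Objective-aware steps for policy learning. Under review at *ICLR*, 2027.

Leo Breiman and Adele Cutler. A deterministic algorithm for global optimization. *Mathematical Programming*, 58:179–199, 1993.

Elad Hazan and Sham Kakade. Revisiting the Polyak step size. *arXiv:1905.00313*, 2019.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML-PKDD*, 2016.

Po-Shen Loh. A simple proof of the quadratic formula. *arXiv:1910.06709*, 2019.

David E. Muller. A method for solving algebraic equations using an automatic computer. *Mathematical Tables and Other Aids to Computation*, 10:208–215, 1956.

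Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Boris T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

William H. Press, Saul A. Teukolsky, William T. Vetterling, and Brian P. Flannery. *Numerical Recipes*, third edition. Cambridge University Press, 2007.

Peter Richtárik, Simone Maria Giancola, Dymitr Lubczyk, and Robin Yadav. Local curvature descent: Squeezing more curvature out of standard and Polyak gradient descent. *arXiv:2405.16574*, 2024.

John Savage. Factoring quadratics. *The Mathematics Teacher*, 82(1):35–36, 1989.

John Schulman, Sergey Levine, Philipp Moritz, Michael Jordan, and Pieter Abbeel. Trust region policy optimization. In *ICML*, 2015.
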